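\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Ad}{Ad}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Lem}[thm]{Lemma}
\newtheorem{Cor}[thm]{Corollary}
\newtheorem{eg}[thm]{Example}
\numberwithin{equation}{section}

\title{Unknown Symmetry in Nonparametric Regression:\\ Singular Orbits and the Exact $L^p$ Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

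\begin{abstract}
Christie and Aston gave conditions under which a H\"older regression function, invariant under an unknown subgroup of a Lie group, can be estimated in $L^2$ at the rate of the quotient dimension. We extend their theorem to $L^p$ for every $2\le p\le\infty$. We also allow unknown smoothness and local symmetries, and drop their condition linking smoothness to orbit dimension. For compact symmetries of compact manifolds we find the exact adaptive rate, logarithms included. The quotient rate is attained with no logarithmic loss below an explicit critical exponent $p^*$. Beyond $p^*$ the singular orbits force a slower rate, even when the group is known. For finite $p$, adaptation costs only a constant unless the rate is determined by an isolated singular orbit, and in that case we compute its price.
\end{abstract}

\section{Introduction}

A $\beta$-H\"older regression function of $d$ covariates can be estimated with squared error of order $n^{-2\beta/(2\beta+d)}$ and no better (Stone, 1982). Symmetry reduces this dependence on $d$. Let a Lie group $\G$ act on the covariate space, let $G$ be the largest subgroup preserving the regression function $f$, and let $d^G$ be the dimension of a typical orbit of $G$. The main theorem of Christie and Aston (2024, Theorems 4.5 and 4.7) states that an estimator which does not know $G$ can satisfy
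\begin{equation}\label{eq:CA}
\EE\|\hat f-f\|_2^2\le C\Big(1+\sup_{H\le\G}C_H\Big)\,n^{-\frac{2\beta}{2\beta+d-d^G}}.
\end{equation}
There $\beta$ is known, orbits have dimension at most $2\beta$, and $C_H$ involves an inverse moment of the size of the $H$-orbits.

The benefit of a symmetry is uneven across the domain. A point on a large orbit borrows observations from far away, while a fixed point borrows none. Squared error averages this effect out, but a stronger loss does not. We show that for compact $G$ the $L^p$ error is $n^{-\gamma}$ times an explicit power of $\log n$, where
\begin{equation}\label{eq:gamma}
\gamma=\min_{x}\frac{\beta+b_x/p}{2\beta+d-d_x}.
\end{equation}
Here $d_x$ is the dimension of the orbit of $x$, and $b_x$ is the codimension of the set of nearby points with the same orbit type. Typical points have $(d_x,b_x)=(d^G,0)$ and give the exponent in \eqref{eq:CA}. The rate is attained without knowing $G$, $\beta$ or the design.

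\begin{eg}[3D Rotations]
Let $\G=SO(3)$ act on the unit ball of $\RR^3$. The rotations $S^1_u$ about an axis $u$ have $(d_x,b_x)=(0,2)$ on that axis. The full group has $(d_x,b_x)=(0,3)$ at the origin. Theorem \ref{thm:exact} gives the following orders for $(\EE\|\hat f-f\|_p^p)^{1/p}$.
\[
\renewcommand{\arraystretch}{1.8}
\begin{array}{c|c|c|c|c}
G&p^*&p<p^*\ \text{(minimax and adaptive)}&p>p^*\ \text{(minimax)}&p>p^*\ \text{(adaptive)}\\ \hline
S^1_u&4+\frac4\beta&n^{-\frac{\beta}{2\beta+2}}&n^{-\frac{\beta+2/p}{2\beta+3}}&n^{-\frac{\beta+2/p}{2\beta+3}}\\
SO(3)&3+\frac3{2\beta}&n^{-\frac{\beta}{2\beta+1}}&n^{-\frac{\beta+3/p}{2\beta+3}}&\big(\frac{\log n}{n}\big)^{\frac{\beta+3/p}{2\beta+3}}
\end{array}
\]
\end{eg}

\begin{eg}[Multi-Index Models]
Let $\G=\RR^d$ act by translation, and let $f$ depend on $k\ge1$ unknown linear forms. There are no singular orbits. Theorem \ref{thm:main} gives the $L^p$ rate $n^{-\beta/(2\beta+k)}$ on compact sets for every finite $p$, with $k$ and $\beta$ unknown and with noise that only has finite variance.
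\end{eg}

\subsection{Related Work}

\subsubsection{Known and Unknown Symmetries}
Bietti et al.\ (2021) quantified the gain from a known finite group in kernel regression. Tahmasebi and Jegelka (2023) found the minimax $L^2$ rate over Sobolev classes for a known compact Lie group. Christie and Aston (2023) estimate the maximal symmetry itself, and their bound \eqref{eq:CA} is the result closest to ours. We retain their idea of searching a finite net of symmetries. Their proof treats the held-out error as unbiased at the selected group, which omits the cost of selection, so we prove our bounds independently of it. Soleymani et al.\ (2026) discover subgroups of bounded index in a finite group in polynomial time, and leave Lie groups open. The global risk bounds in these papers are all in $L^2$. We have not found the rate \eqref{eq:gamma} in the literature, even for a known group.

\subsubsection{Structural Adaptation}
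Goldenshluger and Lepski (2009) prove $L^p$ oracle inequalities for families of commuting kernels, and apply them to index models in white noise. Lepski and Serdyukova (2014) treat single-index regression in the plane. Averages over different subgroups need not commute, and we use random closed polygons in the group in place of commutation. Their construction combines the maximal bracket bases of Nagel et al.\ (1985), a Noetherian argument of the kind used by Stein and Street (2012), and Krener's (1974) proof of Chow's theorem.

Several statistical devices are also borrowed. Minimax linear weights are studied by Donoho (1994), and estimators indexed by pairs of classes by Cai and Low (2005) and Juditsky and Nemirovski (2020). Our repeated correction for the random design resembles that of Robins et al.\ (2008). The final selection uses the test functions of Goldenshluger (2009) in a median-of-means tournament (Lugosi and Mendelson, 2020). The lower bound for adaptation follows Lepski (1990) and Brown and Low (1996).

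\subsection{Main Contributions}

Let $r_n(x)$ be the local rate defined in \eqref{eq:r}, and let $R_n=\sup_x r_{n/\log n}(x)$.
\begin{enumerate}[1)]
\item (Section \ref{sec:given}) We attain $r_n(x)$ at every point under a given symmetry, with no relation between $\beta$ and $d^G$. We also construct estimators that are accurate under either of two symmetries.
\item (Section \ref{sec:adapt}) For any smooth Lie group action we construct estimators, knowing neither the symmetry nor $\beta$, with $\EE\|\hat f_\infty-f\|_\infty\le CR_n$ and
\[
\EE\|\hat f_p-f\|_p^p\le C\Big(\int r_n^p\dd\mu+\frac{\log n}{n}R_n^{p-2}\Big),\qquad 2\le p<\infty.
\]
The constant does not depend on the symmetry, which need only hold locally.
\item (Section \ref{ssec:L2}) At $p=2$ this gives the rate in \eqref{eq:CA} with an inverse moment for the true group alone. For compact groups on compact manifolds with bounded design density, we prove that this moment is uniformly bounded.
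\item (Section \ref{sec:exact}) For compact symmetries we show that both terms in the bound are necessary, and we evaluate them up to constants.
\end{enumerate}

\subsection{Other Notation}
We write $\vol$ or $\mathrm{d}x$ for Riemannian volume, $\dist$ for Riemannian distance and $B(x,h)$ for a ball. The relation $a\asymp b$ means $cb\le a\le Cb$. To \emph{clip} a number to an interval is to replace it by the nearest point of the interval.

\section{Background}

\subsection{The Statistical Problem}

Let $\X$ be a $d$-dimensional Riemannian manifold, possibly with smooth boundary, on which a Lie group $\G$ acts smoothly. We estimate $f$ on a compact set $\Omega$ with a compact neighbourhood $\Omega^+$. If $\X$ is compact, both may equal $\X$.

Cover $\Omega^+$ by finitely many charts onto balls or half-balls, each extending smoothly past its closure. The \textbf{H\"older class} $\F(L,\beta)$ consists of the functions bounded by $L$ whose $C^\beta$ norm in each chart is at most $L$. For integer $\beta$ we only require the derivatives of order $\beta-1$ to be Lipschitz. We observe $n\ge3$ iid pairs with $X_i\sim\mu$ and $Y_i=f(X_i)+\epsilon_i$.

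\medskip\noindent\textbf{Assumption set (S):}
\begin{enumerate}[(S1)]
\item $\mu\ge\mu_0\vol$ on $\Omega^+$, where $\mu_0>0$;
\item $\EE(\epsilon_i\mid X_i)=0$ and $\EE(\epsilon_i^2\mid X_i)\le\sigma^2$;
\item $f\in\F(L,\beta)$ for some $\beta\in[\beta_0,\beta_1]$, where $0<\beta_0\le1$.
\end{enumerate}
Fix $p\in[2,\infty)$, and put $\|u\|_p^p=\int_\Omega|u|^p\dd\mu$ and $\|u\|_\infty=\sup_\Omega|u|$. Estimators and constants may depend on the action, on $\Omega$, $\Omega^+$ and the charts, and on $L,\sigma,\mu_0,\beta_0,\beta_1,p$. Unless stated otherwise they depend on nothing else. Our estimators of $f$ take values in $[-L,L]$, so we may assume that $n$ exceeds a constant.

\subsection{Local Symmetries and Local Rates}

Give the Lie algebra $\fg$ of $\G$ a Euclidean norm, and let $D=\dim\fg$. Define $A_x:\fg\to T_x\X$ by $A_x\xi=\frac{\mathrm d}{\mathrm dt}e^{t\xi}x|_{t=0}$. A subalgebra $\fa$ is a \textbf{local symmetry} of $f$ if $f$ is constant along every arc $t\mapsto e^{t\xi}x$, $\xi\in\fa$, contained in $\Omega^+$. If $f$ is invariant under a closed subgroup $G$, then the Lie algebra of $G$ is a local symmetry. We write $G_{\max}(f)$ for the closed subgroup of all elements preserving $f$, and $d^G$ for the largest dimension of a $G$-orbit.

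Let $\Pi_\fa$ be the orthogonal projection onto $\fa$. Let $s_1(x)\ge\dots\ge s_d(x)\ge0$ be the singular values of $A_x\Pi_\fa$, padded with zeros if necessary. They are Lipschitz in $(x,\Pi_\fa)$ on $\Omega^+$. Set
\[
v_\fa(x,h)=\prod_{i=1}^d\big(h+s_i(x)\big),
\]
which measures the volume of a tube of radius $h$ around a piece of the orbit of $x$. For $\theta=(\fa,\beta)$ and $m\ge1$, let $h_m(x;\theta)$ solve $mh^{2\beta}v_\fa(x,h)=1$. Define
\begin{equation}\label{eq:r}
r_m(x;\theta)=h_m(x;\theta)^\beta=\min_{h>0}\max\big\{h^\beta,(mv_\fa(x,h))^{-1/2}\big\},\qquad R_n(\theta)=\sup_{x\in\Omega^+}r_{n/\log n}(x;\theta).
\end{equation}
Since $h^d\le v_\fa(x,h)\le C$ for $h\le1$, we have
\begin{equation}\label{eq:rbounds}
cm^{-1/2}\le r_m\le m^{-\beta/(2\beta+d)},\qquad\text{and also}\qquad r_{m/K}\le K^{1/2}r_m\quad(K\ge1).
\end{equation}

\subsection{Orbit Types of Compact Groups}\label{ssec:types}

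Let a compact Lie group $G$ act isometrically on a compact manifold. The stabiliser $G_x$ acts on the normal space $N_x$ to the orbit at $x$. Let $W_x$ be the orthogonal complement of the fixed vectors in $N_x$. The \textbf{type} of $x$ is $(d_x,b_x)=(\dim Gx,\dim W_x)$. We call the orbit \textbf{isolated} if $b_x=d-d_x$.

We use two classical results (Bredon, 1972). The slice theorem says that a neighbourhood of $Gx$ is equivariantly diffeomorphic to $G\times_{G_x}N_x$. At a boundary point, one fixed direction of $N_x$ is replaced by a half-line. The principal orbit theorem says that, on a connected manifold, the stabilisers are all conjugate on an open dense set, whose points have type $(d^G,0)$.

A \textbf{flag} lists the types met by making successively smaller perturbations of a point. Start with $(H_0,W_0,d_0)=(G_x,W_x,d_x)$. While $W_j\ne0$, choose a unit vector $u\in W_j$. Let $H_{j+1}$ be its stabiliser in $H_j$, and put $d_{j+1}=d_j+\dim H_ju$. Let $W_{j+1}$ be the orthogonal complement of the $H_{j+1}$-fixed vectors in the normal space to $H_ju\subset W_j$ at $u$. The flag is the sequence $(d_j,b_j)_{j=0}^q$, where $b_j=\dim W_j$ and $b_q=0$.

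By the slice theorem each entry is the type of some point, and $d_q=d^G$ on a connected manifold. Since $u$ is itself a fixed normal vector, $b_{j+1}\le b_j-1-(d_{j+1}-d_j)$. Hence there are finitely many flags, and
\begin{equation}\label{eq:codim}
d_q-d_j\le b_j-1\qquad(j<q).
\end{equation}

\section{Estimation using Given Symmetries}\label{sec:given}

\subsection{Defining the Linear Estimators}

Fix $\rho>0$ such that the closed $2\rho$-neighbourhood of $\Omega$ lies in $\Omega^+$, and let $\Omega_\rho$ be the closed $\rho$-neighbourhood. Fix $\eta>0$ such that $e^\xi\Omega_\rho\subseteq\Omega^+$ for $|\xi|\le\eta$. For $\theta=(\fa,\beta)$, let $\F_\theta$ consist of the $u\in\bigcup_{\beta\le\beta'\le\beta_1}\F(L,\beta')$ with
\[
|u(e^\xi z)-u(z)|\le1/n\qquad\text{for all }z\in\Omega_\rho,\ \xi\in\fa,\ |\xi|\le\eta.
\]
Given a class $\mathcal U$, a point $x\in\Omega$ and $m$ observations, put $T(x;\mathcal U)=\sum_{i\le m}w_iY_i$. Here $w_i=0$ if $X_i\notin\Omega^+$, and $w$ otherwise minimises the strictly convex function
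\[
Q(w)=\sup_{u\in\mathcal U}\Big|\sum_iw_iu(X_i)-u(x)\Big|^2+\sum_iw_i^2.
\]
In this section (S) holds, $n$ is large and $\sqrt n\le m\le n$.

\subsection{Point-wise Rates under One Symmetry}

\begin{prop}\label{prop:one}
If $f\in\F_\theta$ and $x\in\Omega$, then $\EE|T(x;\F_\theta)-f(x)|\le Cr_m(x;\theta)$.
\end{prop}

When $d^G>2\beta$, most balls of radius $h_m$ contain no data. The proof only needs data in the tubes around orbits.

\subsection{Uniform Rates under Either of Two Symmetries}

Fix a small $\tau>0$. Let $a_1,\dots,a_D$ be an orthonormal basis of $\fa$ padded with zeros. Let $\pi_\fa$ be the law of $e^{t_Da_D}\cdots e^{t_1a_1}$, where the $t_i$ are independent and uniform on $[-\tau,\tau]$. Given two subalgebras, let $S_j=g_j\cdots g_1$ be the random walk whose independent steps have laws $\pi_\fa,\pi_{\fa'},\pi_\fa,\dots$. Let $S_j'$ be the walk with laws $\pi_{\fa'},\pi_\fa,\pi_{\fa'},\dots$.

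\begin{Lem}[Closing a Polygon]\label{lem:close}
Let $N=4D$. For every sufficiently small $\tau$ there is $c>0$ such that, for all $\fa$ and $\fa'$, the two walks can be coupled with $\PP(S_N=S_N')\ge c$.
\end{Lem}

The constant stays positive even as the subalgebras approach one another or become nearly commuting. When the walks meet they form a polygon whose sides alternate between the symmetries. The alternating sum of a function over its vertices vanishes under either symmetry, which leads to the following bound.

\begin{prop}\label{prop:two}
If $f\in\F_\theta\cup\F_{\theta'}$ and $x\in\Omega$, then
\[
\EE|T(x;\F_\theta\cup\F_{\theta'})-f(x)|\le C\sup_{\Omega^+}r_m(\cdot\,;\theta)+C\sup_{\Omega^+}r_m(\cdot\,;\theta').
\]
\end{prop}

\section{Adaptation to Unknown Symmetries}\label{sec:adapt}

\subsection{Discretising the Search}

Let $\delta=n^{-2/\beta_0}$. Choose a $\delta$-net $\Omega_n\subseteq\Omega$, and let $\bar x\in\Omega_n$ be the point nearest to $x$, with ties broken in a fixed order. Choose a $\delta$-net within the set of subalgebras for the metric $\|\Pi_\fa-\Pi_{\fa'}\|$. Let $\Theta_n$ be its product with the grid $\{\beta_0+j/\log n:j=0,1,\dots\}\cap[\beta_0,\beta_1]$. We take maximal separated sets as nets, so that $|\Omega_n|+|\Theta_n|\le n^C$.

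\subsection{Rates in the Uniform Norm}

Split the data into an odd number $B\asymp\log n$ of equal blocks. Let $T_{\theta\theta'}(x)$ be the median over the blocks of $T(\bar x;\F_\theta\cup\F_{\theta'})$. Define $\hat f_\infty(x)$ by clipping
\begin{equation}\label{eq:maxmin}
\max_{\theta\in\Theta_n}\min_{\theta'\in\Theta_n}\big\{T_{\theta\theta'}(x)-AR_n(\theta)+AR_n(\theta')\big\}
\end{equation}
to $[-L,L]$. Here and below, $B/\log n$ and then $A$ are taken to be sufficiently large constants.

\begin{thm}\label{thm:sup}
Assume (S), let $\fa$ be any local symmetry of $f$, and put $\theta=(\fa,\beta)$. Then $\|\hat f_\infty-f\|_\infty\le CR_n(\theta)$ with probability at least $1-n^{-p}$, and also in expectation.
\end{thm}

\subsection{Integrated Rates}

For $\theta\in\Theta_n$, let $\hat f_\theta(x)$ be the median of $T(\bar x;\F_\theta)$ over $2\lceil p\rceil+1$ equal blocks, clipped to $[-L,L]$. Compute these estimators and $\hat f_\infty$ from the first half of the data. A \textbf{candidate} $F_i$ is obtained by clipping some $\hat f_\theta$ pointwise to $[\hat f_\infty-\lambda_i,\hat f_\infty+\lambda_i]$, where $\lambda_i\in\{2^{1-j}L:0\le j\le\log_2n\}$.

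For two candidates put
\begin{equation}\label{eq:Z}
Z_{ij}=\mathbf 1_{X\in\Omega}\,\psi\big(F_j(X)-F_i(X)\big)\Big(Y-\frac{F_i(X)+F_j(X)}2\Big),\qquad\psi(t)=t|t|^{p-2}.
\end{equation}
Split the second half of the data into $B$ equal blocks, and let $\hat\Delta_{ij}$ be the median of the block averages of $Z_{ij}$. The estimator $\hat f_p$ is a candidate minimising
\begin{equation}\label{eq:crit}
\max_j\big(\hat\Delta_{ij}-\pen_j\big)+\pen_i,\qquad\pen_i=A\lambda_i^{p-2}\,\frac{\log n}n.
\end{equation}

\begin{thm}[Main Theorem]\label{thm:main}
Assume (S) and let $2\le p<\infty$. For every local symmetry $\fa$ of $f$, with $\theta=(\fa,\beta)$,
\begin{equation}\label{eq:main}
\EE\|\hat f_p-f\|_p^p\le C\Big(\int_\Omega r_n(x;\theta)^p\dd\mu(x)+\frac{\log n}n\,R_n(\theta)^{p-2}\Big).
\end{equation}
Neither $\hat f_p$ nor $C$ depends on $f$, $\fa$, $\beta$ or $\mu$.
\end{thm}

For $p=2$ the penalties cancel and the clipping is unnecessary, so $\sigma$ and $\mu_0$ need not be known.

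\subsection{The Case of Squared Error}\label{ssec:L2}

For a closed subgroup $G$ let $V_G=s_1\cdots s_{d^G}$, computed from its Lie algebra.

\begin{Cor}\label{cor:L2}
Under (S) there is an estimator $\tilde f$ with risk at most $C/n$ for constant $f$, and with the following properties.
\begin{enumerate}[(a)]
\item If $f$ is $G$-invariant and $d^G<d$, then
\[
\EE\|\tilde f-f\|_2^2\le C\Big(1+\int_\Omega V_G^{-1}\dd\mu\Big)n^{-\frac{2\beta}{2\beta+d-d^G}}.
\]
The integral is finite if $\mu$-almost every orbit has dimension $d^G$ and this one group satisfies condition (Q1) of Christie and Aston (2024).
\item If $\G$ is compact, $\X=\Omega$ is compact and connected, and $\mu\le\mu_1\vol$, then
\[
\sup_{\beta_0\le\beta\le\beta_1}\ \sup_{f\in\F(L,\beta)}n^{\frac{2\beta}{2\beta+d-d^{G_{\max}(f)}}}\,\EE\|\tilde f-f\|_2^2\le C(1+\mu_1).
\]
\end{enumerate}
\end{Cor}

\section{Exact Rates for Compact Symmetries}\label{sec:exact}

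\noindent\textbf{Assumption set (C):}
\begin{enumerate}[(C1)]
\item $\X=\Omega$ is compact and connected, and $G\le\G$ is compact and not transitive;
\item $\mu\le\mu_1\vol$, and $\epsilon_i\sim N(0,\sigma^2)$ independently of $X_i$, with $\sigma>0$.
\end{enumerate}
Let $\F_G$ be the set of $G$-invariant members of $\F(L,\beta)$. Define $\gamma$ by \eqref{eq:gamma}, and let $\ell\ge1$ be the largest number of entries of a single flag at which that minimum is attained. Put
\[
\ell^*=\begin{cases}\max(\ell-1,\,p\gamma)&\text{if an isolated orbit attains the minimum in \eqref{eq:gamma},}\\ \ell-1&\text{otherwise,}\end{cases}
\qquad\gamma_\infty=\frac{\beta}{2\beta+d-\min_xd_x}.
\]
Constants in this section may also depend on $G$, $\beta$, $\mu_1$ and the number $\kappa$ below.

\begin{thm}\label{thm:exact}
Assume (S) and (C), and let $2\le p<\infty$. The following hold as $n\to\infty$.
\begin{enumerate}[(a)]
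\item The minimax risk when $G$ and $\beta$ are known is
\[
\inf_{\tilde f}\sup_{f\in\F_G}\EE\|\tilde f-f\|_p^p\asymp\int_\X r_n^p\dd\mu\asymp n^{-p\gamma}(\log n)^{\ell-1}.
\]
\item We have $\sup_{\F_G}\EE\|\hat f_p-f\|_p^p\le Cn^{-p\gamma}(\log n)^{\ell^*}$. Conversely, if $\tilde f$ has risk $O(n^{-p\gamma-\kappa})$ at $f=0$ for some $\kappa>0$, then $\sup_{\F_G}\EE\|\tilde f-f\|_p^p\ge cn^{-p\gamma}(\log n)^{\ell^*}$.
\item We have $\sup_{\F_G}\EE\|\hat f_\infty-f\|_\infty\le C(\log n/n)^{\gamma_\infty}$. Conversely, if $\EE\|\tilde f\|_\infty=O(n^{-\gamma_\infty-\kappa})$ at $f=0$ for some $\kappa>0$, then $\sup_{\F_G}\EE\|\tilde f-f\|_\infty\ge c(\log n/n)^{\gamma_\infty}$.
\end{enumerate}
\end{thm}

The condition at $f=0$ holds for any estimator that also adapts, even up to logarithms, to a class with a strictly larger exponent. Both $\gamma$ and $\gamma_\infty$ increase strictly with $\beta$, so our estimators satisfy it whenever $\beta<\beta_1$. In this sense (b) and (c) give the exact adaptive rates.

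Comparing the terms of \eqref{eq:gamma} gives the critical exponent
\[
p^*=\Big(2+\frac{d-d^G}\beta\Big)\min_{x:\,d_x<d^G}\frac{b_x}{d^G-d_x},
\]
with $p^*=\infty$ if all orbits have the same dimension. By \eqref{eq:codim}, $p^*>2+(d-d^G)/\beta$. If $p<p^*$, only the principal type attains the minimum, and $\hat f_p$ has the quotient rate $n^{-\beta/(2\beta+d-d^G)}$. If $p^*\le p<\infty$, no estimator has that rate, since $\ell\ge2$ at $p^*$ and $\gamma$ is strictly smaller beyond it.

\section{Discussion}

\subsection{Local Symmetries}
Theorem \ref{thm:main} uses invariance only inside $\Omega^+$. Applied to each of finitely many fixed windows, it covers functions with different symmetries in different regions. This is a form of the local problem raised by Christie and Aston (2024, Section 6.1).

\subsection{Computation and Constants}
Our results concern statistical rates under random design, and we make no claim of computational efficiency. The estimators use only the Lie algebra of the symmetry. By Theorem \ref{thm:exact} this loses at most a constant for each compact group, but that constant may be large if the group has many components.

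\section{Proofs}

We repeatedly use the following fact. If $B$ is odd and each of $B$ independent variables leaves an interval with probability at most $\alpha$, then
\begin{equation}\label{eq:median}
\PP(\text{their median leaves the interval})\le2^B\alpha^{(B+1)/2}.
\end{equation}

\subsection{Proofs in Section 3}

For $y\in\Omega_\rho$ and small $h$, choose kernels $K_{y,h}$, measurable in $y$, supported in $B(y,h)$ and bounded by $Ch^{-d}$, which reproduce at $y$ the polynomials of degree at most $\lceil\beta_1\rceil$ in a chart. They exist at the boundary too, because $B(y,h)$ contains a coordinate ball of radius $ch$. For $u\in\F(L,\beta)$ and $g$ near the identity, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Big|\int K_{y,h}(z)u(gz)\dd z-u(gy)\Big|\le Ch^\beta.
\end{equation}
We also need two estimates for the action:
\begin{equation}\label{eq:move}
\dist(e^\zeta y,y)\asymp|A_y\zeta|\quad(|\zeta|\le c),\qquad
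\mathrm{Leb}\{\zeta\in\fa:|\zeta|\le c,\ |A_y\zeta|\le h\}\asymp\frac{h^d}{v_\fa(y,h)}.
\end{equation}
For the first, the curve $z(t)=e^{t\zeta}y$ satisfies $|z''|\le C|\zeta||z'|$ in a chart. Thus $|z'(t)-z'(0)|\le|z'(0)|/2$ on $[0,1]$. For the second, singular value coordinates show that the volume is comparable to $\prod_i\min(1,h/s_i(y))$.

\begin{Lem}\label{lem:spread}
If $\tau$ is small and $g\sim\pi_\fa$, then $\PP(\dist(gy,z)\le h)\le Ch^d/v_\fa(y,h)$ for all $y\in\Omega_\rho$, $z\in\X$ and $h>0$.
\end{Lem}

\begin{proof}
If the event is non-empty, fix an element $g_0$ in it. By the Baker--Campbell--Hausdorff (BCH) formula, $g_0^{-1}g=e^\zeta$ with $\zeta\in\fa$ and $|\zeta|\le C\tau$. The map from the $\dim\fa$ relevant times $t_i$ to $\zeta$ has derivative within $1/2$ of a fixed isometry, so $\zeta$ has a bounded density on $\fa$. On the event we have $\dist(e^\zeta y,y)\le Ch$. Now apply \eqref{eq:move}.
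\end{proof}

The next lemma converts kernels into weights on the observed design. Let $J=\lceil1+d/(2\beta_0)\rceil$. Norms of kernels are taken with respect to $\vol$ on $\Omega^+$ and written $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$.

\begin{Lem}\label{lem:sample}
Let $\mathcal U=\F_\theta\cup\F_{\theta'}$ and $0<r\le m^{-\beta_0/(2\beta_0+d)}$. Let $x\in E_0\subseteq\dots\subseteq E_{J+1}\subseteq\Omega^+$. Suppose there are jointly measurable kernels $k_y$, $y\in E_J$, such that $k_y$ vanishes off $E_{j+1}$ when $y\in E_j$, and
\[
|k_y|_1\le C,\qquad|k_y|_\infty\le Cmr^2,\qquad\sup_{u\in\mathcal U}\Big|\int k_yu-u(y)\Big|\le Cr.
\]
Then $\EE|T(x;\mathcal U)-f(x)|\le C'r$ for every $f\in\mathcal U$.
\end{Lem}

\begin{proof}
Given the design, the expected error is at most $(1+\sigma)\min_wQ(w)^{1/2}$. It therefore suffices to exhibit weights, which may depend on $\mu$, with $\EE Q(w)^{1/2}\le Cr$.

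Let $\omega=\mathrm d\!\vol/\mathrm d\mu\le1/\mu_0$ on $\Omega^+$. Take disjoint batches $I_1,\dots,I_J$ of $m'=\lfloor m/J\rfloor$ observations, and give any others weight zero. Starting from $\nu_1=k_x$, define
\[
w_i=\frac{\nu_j(X_i)\,\omega(X_i)}{m'}\quad(i\in I_j),\qquad\nu_{j+1}=\int\nu_j(y)k_y\dd y-\sum_{i\in I_j}w_ik_{X_i}.
\]
By induction $\nu_j$ vanishes off $E_j$, so these are well defined. Given the earlier batches, $\nu_{j+1}$ is a centred average of $m'$ iid functions. Since $|k_y|_2^2\le Cmr^2$, the conditional expectations satisfy
\[
\EE\sum_{I_j}|w_i|=|\nu_j|_1,\qquad\EE\sum_{I_j}w_i^2\le\frac{C|\nu_j|_2^2}m,\qquad\EE|\nu_{j+1}|_1\le C|\nu_j|_1,\qquad\EE|\nu_{j+1}|_2^2\le Cr^2|\nu_j|_2^2.
\]
Hence, unconditionally, $\EE|\nu_j|_1\le C$ and $\EE|\nu_j|_2^2\le Cmr^{2j}$. It follows that $\EE\sum w_i^2\le Cr^2$. As $mr^{2J}\le1$, it also follows that $\EE|\nu_{J+1}|_1\le Cr$.

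For every $u\in\mathcal U$,
\[
\Big|\int\nu_ju-\sum_{I_j}w_iu(X_i)-\int\nu_{j+1}u\Big|\le Cr\Big(|\nu_j|_1+\sum_{I_j}|w_i|\Big).
\]
Summing over $j$ gives
\[
\sup_{u\in\mathcal U}\Big|\sum_iw_iu(X_i)-u(x)\Big|\le Cr\Big(1+\sum_{j\le J}|\nu_j|_1+\sum_i|w_i|\Big)+L|\nu_{J+1}|_1,
\]
and the right side has expectation at most $Cr$.
\end{proof}

In the two applications below, every point used to construct $k_y$ lies within $C_1(\tau+h)$ of $y$. Here $h=o(1)$ is the largest bandwidth involved, and $C_1$ does not depend on $\tau$. We fix $\tau\le\eta$ small enough for Lemmas \ref{lem:close} and \ref{lem:spread} and such that $(J+1)C_1\tau\le\rho/2$. All these points then stay in $\Omega_\rho$.

\begin{proof}[Proof of Proposition \ref{prop:one}]
Put $h=h_m(x;\theta)$ and $r=h^\beta$. Define $k_y$ by
\[
\int k_yu=\EE\int K_{y,h}(z)u(gz)\dd z,\qquad g\sim\pi_\fa.
\]
Then $|k_y|_1\le C$. The error on $\F_\theta$ is at most $C(h^\beta+1/n)\le Cr$, by \eqref{eq:taylor} and \eqref{eq:rbounds}. A change of variables and Lemma \ref{lem:spread} give
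\begin{equation}\label{eq:density}
|k_y(z)|\le Ch^{-d}\,\PP(\dist(gy,z)\le Ch)\le C/v_\fa(y,h).
\end{equation}
We have $A_{gy}=\mathrm dg_y\circ A_y\circ\Ad(g^{-1})$ and $\Ad(g)\fa=\fa$, so $s_i(gy)\asymp s_i(y)$. The $s_i$ are Lipschitz, so $v_\fa(z,h)\ge cv_\fa(y,h)$ wherever $k_y(z)\neq0$, with $c\le1$. Apply Lemma \ref{lem:sample} with
\[
E_j=\{z:\dist(z,x)\le jC_1(\tau+h),\ v_\fa(z,h)\ge c^jv_\fa(x,h)\},
\]
noting that $1/v_\fa(x,h)=mr^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:close}]
List the two padded bases as $\xi=(\xi_1,\dots,\xi_{2D})$. Let $\mathfrak k$ be the Lie algebra they generate, and let $k=\dim\mathfrak k$. We may assume $k\ge1$. A \emph{monomial} means an iterated bracket of the $\xi_i$.

\emph{Step 1: a basis with bounded structure constants.} The coordinates of the wedges $z_1\wedge\dots\wedge z_k$ of monomials are polynomials in $\xi\in\fg^{2D}$. By Hilbert's basis theorem, the ideal they generate is already generated by those with monomials of length at most some $M$. One $M$ serves all $k\le D$.

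For our given $\xi$, choose monomials $z_1,\dots,z_k$ of length at most $M$ whose wedge has maximal norm. This wedge is non-zero, since otherwise every $k$-fold wedge of monomials would vanish at $\xi$. There are finitely many wedges of monomials of length at most $2M$. Express their coordinates in the generators of the ideal. The polynomial coefficients are bounded on $\{\max_i|\xi_i|\le1\}$, so each such wedge has norm at most $C_0\|z_1\wedge\dots\wedge z_k\|$, where $C_0$ depends only on $\fg$. By Cramer's rule, every $\xi_i$ and every $[z_i,z_j]$ has coordinates at most $C_0$ in absolute value in the basis $(z_i)$ of $\mathfrak k$.

\emph{Step 2: a compact parameter set.} This basis identifies $(\mathfrak k,\xi)$ with an element of the following set $\mathcal P_k$. An element is a Lie bracket on $\RR^k$ together with $2D$ vectors, such that all structure constants and coordinates are bounded by $C_0$, and each standard basis vector is a monomial of length at most $M$. The set $\mathcal P_k$ is compact.

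The BCH series defines a local group law $*$ on a ball in $\RR^k$ whose radius is uniform over $\mathcal P_k$. For small $\tau$, the endpoints of the two walks in this law are maps $\Phi,\Phi':[-\tau,\tau]^{ND}\to\RR^k$. They depend continuously on the parameter in the $C^1$ norm. The homomorphism $\iota:\RR^k\to\fg$ given by $(z_i)$ has bounded norm. So, for uniformly small $\tau$, we have $S_N=\exp\iota\Phi(t)$ and $S_N'=\exp\iota\Phi'(t')$, with $t$ and $t'$ uniform on the cube.

\emph{Step 3: a common component.} Fix a parameter. There are indices $i_1,\dots,i_k$ such that
\[
(t_1,\dots,t_k)\mapsto t_k\xi_{i_k}*\dots*t_1\xi_{i_1}
\]
has rank $k$ at some $t^0\in(-\tau,\tau)^k$. Indeed, suppose that $j<k$ factors parametrise a piece of a $j$-dimensional submanifold. The right-invariant fields $\xi_i$ cannot all be tangent to it everywhere, because their brackets span $\RR^k$. One more factor therefore raises the rank.

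Append the inverse word, with its times frozen at $t^0$. The resulting word has at most $2D$ letters, value $0$ at $t^0$, and rank $k$ there. Each consecutive pair of steps of either walk contains every $\xi_i$, so both walks contain this word when the unused times are set to zero. Thus $\Phi$ and $\Phi'$ each have an interior zero at which the derivative is onto.

By the inverse function theorem, the laws of $\Phi(t)$ and $\Phi'(t')$ both dominate a positive multiple of Lebesgue measure on a ball about $0$. The ball and the multiple can be kept fixed on a neighbourhood of the parameter. By compactness, the laws of $S_N$ and $S_N'$ share a component of mass at least $c$. Couple the endpoints maximally, and then sample each path given its endpoint.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
Write $\theta=(\fa,\beta)$ and $\theta'=(\fa',\beta')$. Let $h$ and $h'$ be the suprema over $\Omega^+$ of $h_m(\cdot\,;\theta)$ and $h_m(\cdot\,;\theta')$, and assume by symmetry that $h\le h'$. Put $r=\max(h^\beta,h'^{\beta'})$. Then $1/v_\fa(y,h)$ and $1/v_{\fa'}(y,h')$ are at most $mr^2$ on $\Omega^+$.

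Couple the walks by Lemma \ref{lem:close}. Put $P_j=S_j$ for $0\le j\le N$ and $P_j=S'_{2N-j}$ for $N<j\le2N$, so that $P_0=P_{2N}$ is the identity. On $\{S_N=S_N'\}$, the side from $P_{j-1}$ to $P_j$ is a step in $\fa$ for odd $j$ and in $\fa'$ for even $j$, possibly reversed. Set $h_{(1)}=h$ and $h_{(j)}=h'$ for $j\ge2$, and define
\[
\int k_yu=\EE\bigg(\sum_{j=1}^{2N-1}(-1)^{j+1}\int K_{y,h_{(j)}}(z)\,u(P_jz)\dd z\ \bigg|\ S_N=S_N'\bigg).
\]
Clearly $|k_y|_1\le C$.

If $u\in\F_\theta$, the terms $j=2,\dots,2N-1$ cancel in consecutive pairs up to $C/n$. The first term is $u(y)+O(h^\beta+1/n)$. If $u\in\F_{\theta'}$, then \eqref{eq:taylor} replaces each integral by $u(P_jy)$ with error $Ch'^{\beta'}$. The terms $j=1,\dots,2N-2$ now cancel in pairs up to $C/n$, and the last is $u(y)+O(1/n)$. In both cases the error is at most $Cr$.

To bound $|k_y|_\infty$, bound each term in absolute value as in \eqref{eq:density}, and remove the conditioning at the cost of a factor $1/c$. The vertex $P_j$ belongs to one of the two walks. Condition on all steps of that walk except the first, and apply Lemma \ref{lem:spread} to the first. The resulting bounds are $C/v_\fa(y,h)$ for $j=1$, $C/v_\fa(y,h')$ for $2\le j\le N$, and $C/v_{\fa'}(y,h')$ for $j>N$. Each is at most $Cmr^2$. Apply Lemma \ref{lem:sample} with $E_j=\{z:\dist(z,x)\le jC_1(\tau+h')\}$.
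\end{proof}

\subsection{Proofs in Section 4}

Let $\theta=(\fa,\beta)$ be as in the theorems. Choose $\theta_*=(\fa_*,\beta_*)\in\Theta_n$ with $\|\Pi_\fa-\Pi_{\fa_*}\|\le\delta$ and $0\le\beta-\beta_*\le1/\log n$. We claim that, for $x\in\Omega$ and $\sqrt n\le m\le n$,
\begin{equation}\label{eq:net}
f\in\F_{\theta_*},\qquad|f(x)-f(\bar x)|\le1/n,\qquad r_m(\bar x;\theta_*)\le Cr_m(x;\theta),\qquad R_n(\theta_*)\le CR_n(\theta).
\end{equation}
If $z\in\Omega_\rho$, $\xi\in\fa_*$ and $|\xi|\le\eta$, then $|f(e^\xi z)-f(z)|=|f(e^\xi z)-f(e^{\Pi_\fa\xi}z)|\le C\delta^{\beta_0}\le1/n$. The second claim follows in the same way. For the third, use $h=h_m(x;\theta)$ in the minimum in \eqref{eq:r}. Since $h\ge cn^{-1/(2\beta_0)}\ge\delta$, we have $h^{\beta_*}\le Ch^\beta$ and $v_{\fa_*}(\bar x,h)\asymp v_\fa(x,h)$. The same argument at each point of $\Omega^+$ gives the fourth.

\begin{proof}[Proof of Theorem \ref{thm:sup}]
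Combine Proposition \ref{prop:two}, Markov's inequality and \eqref{eq:median} with $\alpha=1/10$. A union bound over $\Omega_n\times\Theta_n$ shows that, with probability at least $1-n^{-p}$,
\[
|T_{\theta_*\theta'}(x)-f(x)|\le AR_n(\theta_*)+AR_n(\theta')\qquad\text{for all }x\in\Omega,\ \theta'\in\Theta_n.
\]
Note that $T_{\theta_*\theta'}=T_{\theta'\theta_*}$. Choosing $\theta_*$ in the maximum shows that \eqref{eq:maxmin} is at least $f(x)-2AR_n(\theta_*)$. Choosing it in the minimum shows that \eqref{eq:maxmin} is at most $f(x)+2AR_n(\theta_*)$. Now use \eqref{eq:net}. The exceptional event adds at most $2Ln^{-p}$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:one}, Markov's inequality, \eqref{eq:median} and \eqref{eq:net} give $\PP(|\hat f_{\theta_*}(x)-f(x)|>tr_n(x;\theta))\le Ct^{-\lceil p\rceil-1}$. Hence
\begin{equation}\label{eq:oracle}
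\EE\|\hat f_{\theta_*}-f\|_p^p\le C\int_\Omega r_n(x;\theta)^p\dd\mu(x).
\end{equation}
Condition on the first half of the data, and suppose that the event in Theorem \ref{thm:sup} holds. Some level in the grid then satisfies $\|\hat f_\infty-f\|_\infty\le\lambda_*\le CR_n(\theta)$. Let $F_*$ be the candidate built from $\theta_*$ and $\lambda_*$. Its clipping interval contains $f(x)$ at every $x$, so
\[
\varepsilon:=\|F_*-f\|_p\le\|\hat f_{\theta_*}-f\|_p.
\]
Put $D_i=\|F_i-F_*\|_p$. H\"older's inequality and the bound $|F_i-F_*|\le\lambda_i+\lambda_*$ give
\begin{equation}\label{eq:moments}
\EE Z_{i*}\ge\tfrac12D_i^p-\varepsilon D_i^{p-1},\qquad\EE Z_{i*}^2\le(4L^2+\sigma^2)(\lambda_i+\lambda_*)^{p-2}D_i^p.
\end{equation}
There are at most $n^C$ candidates. By Chebyshev's inequality and \eqref{eq:median}, with probability at least $1-n^{-p}$ every $i$ satisfies
\[
|\hat\Delta_{i*}-\EE Z_{i*}|\le C\Big((\lambda_i+\lambda_*)^{p-2}D_i^p\,\frac{\log n}n\Big)^{1/2}\le\tfrac14D_i^p+\pen_i+\pen_*.
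\]
Young's inequality then gives
\begin{equation}\label{eq:duel}
\hat\Delta_{i*}\ge\tfrac18D_i^p-C\varepsilon^p-\pen_i-\pen_*\qquad\text{for all }i.
\end{equation}
Thus the criterion \eqref{eq:crit} at $i$ is at least $\frac18D_i^p-C\varepsilon^p-2\pen_*$. Since $\hat\Delta_{*j}=-\hat\Delta_{j*}$, inequality \eqref{eq:duel} also shows that the criterion at $*$ is at most $C\varepsilon^p+2\pen_*$. The minimiser therefore satisfies
\[
\|\hat f_p-f\|_p^p\le C(\varepsilon^p+\pen_*)\le C\Big(\|\hat f_{\theta_*}-f\|_p^p+\frac{\log n}nR_n(\theta)^{p-2}\Big).
\]
Take expectations and use \eqref{eq:oracle}. The exceptional events contribute $Cn^{-p}$, which the second term absorbs by \eqref{eq:rbounds}.
\end{proof}

When a group is compact, we may average the Riemannian metric and the norm on $\fg$ to make them invariant. This changes volumes and singular values only by bounded factors. Call a measurable $\Psi:[0,\infty)^d\to[0,\infty]$ \emph{tame} if, for each $K\geq1$, multiplying its arguments by factors in $[1/K,K]$ changes its value by a factor of at most $C_K$.

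\begin{Lem}[Integration over Flags]\label{lem:flags}
Let a compact Lie group act on a compact manifold $\X$. For a flag $(d_j,b_j)_{j=0}^q$ and $t=(t_0,\dots,t_{q-1})\in(0,1]^q$, let $\mathbf s(t)\in\RR^d$ list $d_0$ ones, then $d_j-d_{j-1}$ copies of $t_0\cdots t_{j-1}$ for $j=1,\dots,q$, and then zeros. For tame $\Psi$,
\[
\int_\X\Psi(s(x))\dd x\asymp\sum_{\mathrm{flags}}\int_{(0,1]^q}\Psi(\mathbf s(t))\prod_{j<q}t_j^{b_j-1}\dd t,
\]
with constants depending only on the action and on the numbers $C_K$.
\end{Lem}

\begin{proof}
We use induction on $d$, allowing disconnected manifolds. The case $d=0$ is trivial. Fix $x$ and consider the tube in $G\times_{G_x}N_x$ on which the fixed component $z$ and the component $w\in W_x$ both have norm at most one. Split $\xi=\xi_1+\xi_2$, with $\xi_2$ in the Lie algebra of $G_x$ and $\xi_1$ orthogonal to it. In slice coordinates the infinitesimal action at $z+w$ is $\xi\mapsto(\xi_1,\xi_2w)$.

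Write $w=tu$ with $u$ in the unit sphere $S$ of $W_x$. The singular values at $z+w$ are uniformly comparable to $(1,\dots,1,t\,s^S(u),0,\dots,0)$. Here there are $d_x$ ones, and $s^S$ denotes the singular values for $G_x$ acting on $S$. If $b_x=0$, this gives the term for the flag with one entry. Otherwise the integral over the tube is comparable to
\[
\int_0^1t^{b_x-1}\int_S\Psi\big(1,\dots,1,t\,s^S(u),0,\dots,0\big)\dd u\dd t.
\]
The inner integrand is tame uniformly in $t$, so the induction hypothesis applies to $S$. The flags of $S$, with $d_x$ added to their orbit dimensions, are exactly the continuations of flags starting at $x$. Finitely many tubes cover $\X$, which gives the upper bound. Each flag starts at some $x$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:L2}]
From half of the data compute $\hat f_2$ and the sample mean clipped to $[-L,L]$. Choose between these two by the sign of the average of \eqref{eq:Z} over the other half. Let $\varepsilon$ be the smaller of their $L^2$ errors, and let $D_0$ be their distance. If $D_0>4\varepsilon$, then \eqref{eq:moments} and Chebyshev's inequality bound the probability of the wrong choice by $C/(nD_0^2)$. In all cases the chosen estimator $\tilde f$ has conditional risk at most $C(\varepsilon^2+1/n)$. This deals with constant $f$.

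(a) Put $k=d-d^G\ge1$. Since $v_\fa(x,h)\ge V_G(x)h^k$,
\[
r_n^2\le(nV_G)^{-2\beta/(2\beta+k)}\le(1+V_G^{-1})\,n^{-2\beta/(2\beta+k)}.
\]
The bound follows from \eqref{eq:main}.

Condition (Q1) says that $\int\varrho_x^{-d^G}\dd\mu<\infty$, for a length $\varrho_x$ with the following property (Christie and Aston, 2024, Proposition 3.1). On an orbit of dimension $d^G$, there are at least $(\varrho_x/2h)^{d^G}$ elements $g_i$ of a fixed compact subset of $G$ for which the points $g_ix$ are $2h$-separated. By \eqref{eq:move}, for $x\in\Omega$ the sets $g_i\exp\{\zeta\in\fa:|\zeta|\le c,\ |A_x\zeta|\le ch\}$ are disjoint. They lie in a fixed compact set and each has Haar measure at least $ch^d/v_\fa(x,h)$, with $c$ now depending on $G$. Letting $h\to0$ gives $\varrho_x^{d^G}\le C_GV_G(x)$, so the integral in (a) is finite.

(b) If $G_{\max}(f)$ has an orbit of dimension $d$, it is transitive and $f$ is constant. It remains to bound $\int V_G^{-1}\dd x$ uniformly over the groups $G=G_{\max}(f)$. For any one compact group the integral is finite. Indeed, Lemma \ref{lem:flags} reduces it to integrals of $\prod_{j<q}t_j^{b_j-1-(d^G-d_j)}$, whose exponents are non-negative by \eqref{eq:codim}.

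Write the Lie algebra of $G$ as $\fa=\mathfrak s\oplus\mathfrak z$, with $\mathfrak s$ semisimple and $\mathfrak z$ its centre. Extend $\mathfrak z$ to a maximal abelian subalgebra $\mathfrak t$ of the centraliser of $\mathfrak s$. Then $\fb=\mathfrak s\oplus\mathfrak t$ is the Lie algebra of a compact connected subgroup $H$. A real Lie algebra has finitely many conjugacy classes of semisimple subalgebras (Richardson, 1967), and maximal tori are conjugate. So only finitely many groups $H$ occur up to conjugacy, and it suffices to prove that $V_H\le CV_G$.

The stabiliser algebras $\fb_x$ at principal points of $H$ are conjugate under $H$, and $\Ad(H)$ acts trivially on $\fb/\fa$. Hence $\fa+\fb_x$ is the same at all these points. Its vector fields are tangent to the $G$-orbits throughout the principal set of $H$. Their flows therefore preserve $f$ on that dense set, and so everywhere. Maximality of $G$ gives $\fb_x\subseteq\fa$, and thus $d^H=d^G+j$ with $j=\dim\fb-\dim\fa$. Interlacing gives $s^H_{i+j}\le s^G_i$ for the singular values of the two actions. As $s_1^H,\dots,s_j^H$ are bounded, $V_H\le CV_G$.
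\end{proof}

\subsection{Proof in Section 5}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\fa$ be the Lie algebra of $G$, drop $\fa$ and $\theta$ from the notation, and put $\Lambda_n=R_n^{p-2}\log n/n$.

\emph{Step 1: the first term of \eqref{eq:main}.} As a function of the singular values, $r_n^p$ is tame uniformly in $n$, so Lemma \ref{lem:flags} applies. Replacing $v(x,h)$ by $\prod_i\max(h,s_i)$ changes $r_n$ by a bounded factor, and we do so in this step.

Fix a flag. Put $t_i=e^{-a_i}$ for $i<q$ and $a_q=\infty$, so that the measure in the lemma is $\prod_{i<q}e^{-b_ia_i}\dd a_i$. Let
\[
\alpha_i=2\beta+d-d_i,\qquad\gamma_i=(\beta+b_i/p)/\alpha_i.
\]
If $-\log h=a_0+\dots+a_{j-1}+z$ with $0\le z<a_j$, then
\[
-\log(h^{2\beta}v)=\sum_{i<j}\alpha_ia_i+\alpha_jz.
\]
The bandwidth $h_n$ corresponds to the unique $j$ and $z$ for which this equals $\log n$. For given $j$, integrating over $a_j>z$ and over the later variables produces a constant multiple of $e^{-b_jz}$. This includes the case $j=q$, because $b_q=0$. Substitute $y_i=\alpha_ia_i$ for $i<j$ and $y_j=\alpha_jz$. The contribution of this $j$ to $\int r_n^p$ is then comparable to
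\[
\int_{\{y\ge0,\ y_0+\dots+y_j=\log n\}}\exp\Big(-p\sum_{i\le j}\gamma_iy_i\Big)\dd y_0\cdots\mathrm dy_{j-1}\asymp n^{-p\gamma'}(\log n)^{\ell'-1},
\]
where $\gamma'=\min_{i\le j}\gamma_i$ and $\ell'$ is its multiplicity. To see the last relation, factor out $n^{-p\gamma'}$. What remains is constant in the $\ell'$ minimising coordinates and decays exponentially in the others. Summing over $j$ and over flags gives
\[
\int r_n^p\dd\mu\asymp n^{-p\gamma}(\log n)^{\ell-1}.
\]

\emph{Step 2: the second term.} Let $d_{\min}=\min_xd_x$. By compactness $\inf_xv(x,h)\asymp h^{d-d_{\min}}$ for $h\le1$. Thus
\[
R_n\asymp(\log n/n)^{\gamma_\infty},\qquad\Lambda_n\asymp(\log n/n)^\chi,\qquad\chi=1+(p-2)\gamma_\infty=\frac{\beta p+d-d_{\min}}{2\beta+d-d_{\min}}.
\]
A point with $d_x=d_{\min}$ has $b_x\le d-d_{\min}$. Hence $\chi\ge p\gamma$, and equality forces its orbit to be isolated and to attain the minimum in \eqref{eq:gamma}. Conversely, if an isolated orbit attains that minimum, then $p\gamma=1+\beta(p-2)/(2\beta+d-d_x)\ge\chi$. So the right side of \eqref{eq:main} has order $n^{-p\gamma}(\log n)^{\ell^*}$. With \eqref{eq:oracle} and Theorem \ref{thm:sup}, this proves all the upper bounds.

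\emph{Step 3: invariant bumps.} Let $\mathcal T(x,h)=\{z:\dist(z,Gx)<h\}$. We claim that, for small $h$,
\begin{equation}\label{eq:tube}
\vol\mathcal T(x,h)\asymp v(x,h).
\end{equation}
For any random $g\in G$ we have $\int\PP(\dist(gx,z)<h)\dd z\asymp h^d$. Taking $g\sim\pi_\fa$ and using Lemma \ref{lem:spread} gives the lower bound. For Haar distributed $g$ and $z\in\mathcal T(x,h)$, invariance and \eqref{eq:move} give
\[
\PP(\dist(gx,z)<2h)\ge\PP(\dist(gx,x)<h)\ge ch^d/v(x,h).
\]
Integrating over the tube gives the upper bound.

Mollify the indicator of $\mathcal T(x,3h/2)$ at scale $ch$ in charts, and average the result over $G$. This gives an invariant function $0\le\varphi_{x,h}\le1$, equal to one on $\mathcal T(x,h)$ and supported in $\mathcal T(x,2h)$, whose derivatives of order $j$ are $O(h^{-j})$. In particular, $h^\beta\varphi_{x,h}$ has bounded $C^\beta$ norm.

\emph{Step 4: the lower bound in (a).} Tubes are balls in the metric space $\X/G$. By the Vitali covering lemma, there are finitely many disjoint tubes $\mathcal T(x_i,2h_i)$, with $h_i=h_n(x_i)$, such that the tubes $\mathcal T(x_i,10h_i)$ cover $\X$. The singular values are invariant and Lipschitz, so $r_n\le Ch_i^\beta$ on $\mathcal T(x_i,10h_i)$.

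For a small constant $a>0$, all the functions $a\sum_i\omega_ih_i^\beta\varphi_{x_i,h_i}$ with $\omega_i\in\{0,1\}$ belong to $\F_G$, because the supports are disjoint. By \eqref{eq:tube}, two of them that differ in one coordinate have Kullback--Leibler divergence at most $Ca^2nh_i^{2\beta}v(x_i,h_i)=Ca^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) and \eqref{eq:tube} bound the minimax risk below by
\[
c\sum_ih_i^{\beta p}\vol\mathcal T(x_i,h_i)\ge c'\sum_ih_i^{\beta p}\vol\mathcal T(x_i,10h_i)\ge c''\int r_n^p\dd\mu.
\]

\emph{Step 5: the lower bounds in (b) and (c).} In view of (a), for (b) we need only consider the case $\chi=p\gamma$ and prove the bound $c\Lambda_n$. Choose $x$ maximising $h=h_{n/\log n}(x)$, and let $f_1=ah^\beta\varphi_{x,h}\in\F_G$. By \eqref{eq:tube},
\[
\|f_1\|_2^2\le Ca^2\frac{\log n}n,\qquad\|f_1\|_p^p\asymp a^p\Lambda_n,\qquad\|f_1\|_\infty=aR_n.
\]
Let $\PP_0$ and $\PP_1$ be the laws of the data under $0$ and $f_1$. For $a$ small enough,
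\[
\EE_0\Big(\frac{\mathrm d\PP_1}{\mathrm d\PP_0}\Big)^2=\Big(\int e^{f_1^2/\sigma^2}\dd\mu\Big)^n\le n^{Ca^2}\le n^{\kappa/2}.
\]
The event $E=\{\|\tilde f\|_p\ge\|f_1\|_p/2\}$ has $\PP_0(E)=O(n^{-\kappa})$ by Markov's inequality. The Cauchy--Schwarz inequality gives $\PP_1(E)=O(n^{-\kappa/4})$. Outside $E$ we have $\|\tilde f-f_1\|_p\ge\|f_1\|_p/2$, so the risk at $f_1$ is at least $c\Lambda_n$. The same argument with $\|\cdot\|_\infty$ in place of $\|\cdot\|_p$ proves (c).
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bietti, A., Venturi, L., and Bruna, J. (2021). On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148.
\item Bredon, G. E. (1972). \emph{Introduction to Compact Transformation Groups}. Academic Press.
\item Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24.
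\item Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. \emph{Annals of Statistics}, 33.
\item Christie, L. G. and Aston, J. A. D. (2023). Estimating maximal symmetries of regression functions via subgroup lattices. arXiv:2303.13616.
\item Christie, L. G. and Aston, J. A. D. (2024). Symmetry: a general structure in nonparametric regression. arXiv:2404.12943.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22.
\item Goldenshluger, A. (2009). A universal procedure for aggregating estimators. \emph{Annals of Statistics}, 37.
\item Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. \emph{Probability Theory and Related Fields}, 143. arXiv:0704.2492.
\item Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Information and Inference}, 9.
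\item Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM Journal on Control}, 12.
\item Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and its Applications}, 35.
\item Lepski, O. and Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. \emph{Annals of Statistics}, 42. arXiv:1304.7668.
\item Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. \emph{Journal of the European Mathematical Society}, 22.
\item Nagel, A., Stein, E. M., and Wainger, S. (1985). Balls and metrics defined by vector fields I: basic properties. \emph{Acta Mathematica}, 155.
\item Richardson, R. W. (1967). A rigidity theorem for subalgebras of Lie and associative algebras. \emph{Illinois Journal of Mathematics}, 11.
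\item Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2.
\item Soleymani, A., Tahmasebi, B., Jaillet, P., and Jegelka, S. (2026). Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.
\item Stein, E. M. and Street, B. (2012). Multi-parameter singular Radon transforms III: real analytic surfaces. \emph{Advances in Mathematics}, 229.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10.
\item Tahmasebi, B. and Jegelka, S. (2023). The exact sample complexity gain from invariances for kernel regression. arXiv:2303.14269.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{list}

\end{document}
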